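# Few-bit Allreduce: Optimal Gradient Compression for Large-Scale Large-Batch Training in Every Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Large batches reduce how often workers communicate, and compression reduces how much they send. So far, compression has been redesigned for each new optimizer, giving 1-bit SGD, 1-bit Adam and 1-bit LAMB. We ask whether such redesign is necessary, and whether it is always possible.

Call an allreduce *drop-in* if it inflates the gradient noise by at most a fixed factor $1+\varepsilon$, as seen by every convex function. For $d$ parameters, batch size $B$ and well-conditioned noise, we prove that the optimal drop-in rate is $\frac12\log_2(1+d/B)+O(1)$ bits per coordinate. A constant rate is therefore possible exactly when $B\gtrsim d$.

If the allreduce knows the optimizer's norm, the batch requirement disappears. For every norm and arbitrary finite-variance noise, the optimal rate for relative error $\varepsilon$ is $\log_2(1/\varepsilon)+O(1)$ once the number of workers is at least a fixed power of $d$. With fewer workers, at most $\log_2\log_2 d$ further bits are needed.

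## 1 Introduction

Data-parallel training averages one gradient per worker at every step. On a slow network this allreduce can take most of the training time.

Two remedies are widely used. Large-batch optimizers such as **LAMB** (You et al., 2020) need fewer steps. Compressed optimizers such as **1-bit SGD** and **1-bit Adam** (Seide et al., 2014; Tang et al., 2021) send fewer bits per step. Li et al. (2021) found that the compression scheme of 1-bit Adam slows LAMB's convergence. They designed **1-bit LAMB**, which recovers LAMB's progress per sample in their experiments.

Different optimizers measure gradient error in different norms, so an error that is harmless to one can harm another. This leaves two questions. Can a single low-rate compressor serve all geometries? If not, does every geometry have a low-rate compressor of its own? Bounds that ignore logarithmic factors cannot answer either question. For BERT-Large, $\frac12\log_2 d\approx14$, which is nearly the whole gap between 1-bit and 16-bit communication.

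The first question is governed by the **batch size**. A drop-in allreduce needs $\frac12\log_2(1+d/B)+O(1)$ bits per coordinate, and this many suffice (Theorems 1 and 2). Large batches thus reduce the required precision of communication as well as its frequency. When $B$ is a large multiple of $d$, a constant-rate gradient is at least as good, for every convex criterion, as the exact gradient of a slightly smaller batch.

The second question has a positive answer at **large scale**. For every norm, a constant rate suffices with $n\ge d^{c}$ workers, for any fixed $c>0$ (Theorem 3). This rate is optimal up to an additive constant for each individual norm (Theorem 4). The protocol has no warmup and keeps no state, so layerwise learning rates may change at every step.

## 2 Related Work and Background

Constant-rate compression is well understood in the Euclidean norm (Alistarh et al., 2017; Suresh et al., 2017). Mayekar and Tyagi (2020) study a single bounded oracle in $\ell_p$. Davies et al. (2021) give lattice protocols for $\ell_1$, $\ell_2$ and $\ell_\infty$, and Vardhan and Mazumdar (2026) exploit similarity between workers. Gruntkowska et al. (2025) and Qian et al. (2026) analyze non-Euclidean optimizers, taking the quality of the compressor as a parameter.

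For a general norm we require accuracy relative to the *averaged* gradient. Standard methods achieve this with an overhead of $\frac12\log d$ bits per coordinate through John's ellipsoid, or $\log n$ bits through nets. We know of no better earlier bound.

The closest work on universality is by Harbuzova et al. (2026). They show that hiding a Hilbert metric from the decoder costs at most 0.11 bit. We hide an arbitrary norm from all parties, and the price becomes unbounded.

Our proofs use several established tools:

- Theorem 1 uses subtractive dithering (Schuchman, 1964), the small-ball method (Mendelson, 2017), and a stopped random walk as in Lovett and Meka (2015). Lemma 1 is related in spirit to the few-vectors theorem of Tomczak-Jaegermann (1979).
- Theorem 2 uses the random polytopes of Gluskin (1981).
- Theorem 3 uses the position of Lewis (1979) and the polynomial filter behind Pisier's logarithmic $K$-convexity bound (Pisier, 1989). The new step is that averaging over workers removes the logarithm. The decoder uses ideas of Plan and Vershynin (2014) and Baraniuk et al. (2017).

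Symmetrization, contraction and Gaussian concentration are used as in Ledoux and Talagrand (1991).

## 3 Motivation and Insights

### 3.1 Euclidean accuracy is not sufficient at small batch sizes

The noise of a small batch is a sparse combination of per-example gradients, while rounding noise points in a generic direction. A norm can penalize the second much more than the first. We show that this possibility disappears after about $d$ examples. A drop-in compressor must therefore be about as precise as a batch of size $\max\{B,d\}$.

### 3.2 Local accuracy is not sufficient with many workers

Suppose $n$ workers hold sign vectors with disjoint supports. Each vector has $\ell_\infty$ norm 1, and their average has norm $1/n$. Independent dense errors of size $\varepsilon$ average to about $\varepsilon/\sqrt n$, which is too large. To get the required precision cheaply, we decode the workers jointly.

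## 4 Few-bit Allreduce Algorithms

**Problem setting.** Consider one training step, conditionally on the past. The true gradient is $\mu\in\mathbb R^d$, with $d\ge2$. Worker $i$ holds $g_i$, and $\bar g=\frac1n\sum_i g_i$.

Workers exchange prefix-free binary messages with a server, using shared randomness and any number of rounds. The server's final broadcast and the shared randomness determine the output $\hat g$. The *uplink rate* is the expected number of bits sent by all workers, divided by $nd$. The *downlink rate* is the expected number of bits received by a worker, divided by $d$.

A random vector $\tilde g$ is an *ideal output with failure probability $\delta$* if $\Pr(\hat g\ne\tilde g)\le\delta$. A run of $T$ steps then agrees with the ideal run with probability at least $1-T\delta$.

**Notations and definitions.**

- $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is a general norm, and $\|\cdot\|_*$ is its dual. We write $\|X\|_{L_2}=(\mathbb E\|X\|^2)^{1/2}$.
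- $G$ is a standard Gaussian vector, and $\omega$ is a vector of independent uniform signs.
- $X\preceq Y$ means $\mathbb E\Phi(X)\le\mathbb E\Phi(Y)$ for every convex $\Phi:\mathbb R^d\to\mathbb R$.
- For $H=[h_1,\dots,h_n]$, we set $\operatorname{Rad}(H)=(\mathbb E_\omega\|H\omega\|^2)^{1/2}$.
- Logarithms are base 2. Constants $C,c>0$ are absolute unless subscripted.
- $\kappa=1+\dfrac{\log d}{\log(2+n/\log d)}$.

The dithered quantizer is $Q_h(x)=h(\operatorname{round}(x/h+U)-U)$, where $U$ is fresh, shared and uniform on $[-\frac12,\frac12]^d$. Only the integer vector is transmitted. The error is uniform on $[-\frac h2,\frac h2]^d$ and independent of $x$.

> **Algorithm 1: Drop-in allreduce with step $\Delta$**
>
> 1. **(On worker $i$)** Send $Q_{\Delta\sqrt n}(g_i)$.
> 2. **(On server)** Apply $Q_\Delta$ to the average of the received vectors and broadcast the result.

> **Algorithm 2: Norm-aware allreduce**
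>
> 1. Change to the coordinates of Lemma 2, which depend only on the norm. Set $k=\lceil C\log(nd/\delta)\rceil$.
> 2. Workers send the binary exponents of $|g_i|$. If all inputs vanish, output 0. Otherwise the server announces a power of two $\tau$ with $\tau\le\max_i|g_i|/(d\sqrt n)\le4\tau$.
> 3. The server sets its estimates $p_i=0$, and obtains and announces residual bounds $e_i$.
> 4. For $l=0,\dots,\lceil\log d\rceil-1$, with $m=2^l+k$:
>    - **(On worker $i$)** Take a fresh shared standard Gaussian matrix $U_i\in\mathbb R^{m\times d}$. Round $U_ig_i$ to the nearest $y_i\in(e_i/64)\mathbb Z^m$. Send $y_i$ with side information $U_ip_i$ and radius $3e_i\sqrt m$.
>    - **(On server)** Replace $[p_1,\dots,p_n]$ by a minimizer of $\operatorname{Rad}(H)$ subject to $\|U_ih_i-y_i\|_\infty\le e_i/128$ for all $i$. Refresh the $e_i$.
> 5. The server announces $\Delta=c\varepsilon\bar e/(\kappa\sqrt d)$, where $\bar e=\frac1n\sum_i e_i$.
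> 6. **(On worker $i$)** Round the coordinates of $g_i$ independently and without bias to adjacent grid points, obtaining $q_i\in\Delta\mathbb Z^d$. Send $q_i$ with side information $p_i$ and radius $e_i+\Delta\sqrt d$.
> 7. **(On server)** Broadcast $\bar q=\frac1n\sum_iq_i$ without bias, with relative error at most $\varepsilon/12$.

## 5 Proposed System Design

Algorithm 2 uses three communication primitives. The first and third follow the coloring and convex-hull arguments of Davies et al. (2021).

**Sending with side information.** Suppose a worker holds $q\in h\mathbb Z^m$ and the server holds a point within a known radius $r$ of $q$. Color the lattice greedily so that points within distance $2r$ get different colors. By volume comparison, $(C(1+r/(h\sqrt m)))^m$ colors suffice. The color identifies $q$, at a cost of
$$m\big(\log(1+r/(h\sqrt m))+C\big)\ \text{bits}.\tag{1}$$

**Residual bounds.** Let $\rho_i=|g_i-p_i|$, and let $V$ be a fresh shared $k\times d$ Gaussian matrix. The worker sends $Vg_i$ rounded to $y\in\tau\mathbb Z^k$. Except with probability $Ce^{-ck}$, this fits in $O(k\log(nd))$ bits and
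$$\rho_i/2-\tau/2\le\rho':=|y-Vp_i|/\sqrt k\le2\rho_i+\tau/2 .$$
The least power of two $e_i\ge2\rho'+2\tau$ then satisfies
$$\rho_i+\tau\le e_i\le8(\rho_i+\tau).\tag{2}$$

**Unbiased broadcast.** Given $x\ne0$ and $\eta\le1$, announce a power of two $r$ with $\|x\|\le r<2\|x\|$. Fix an $\eta r$-net of the ball of radius $2r$ with at most $(1+4/\eta)^d$ points.

For a functional $\phi$ of norm one, choose a unit vector $v$ with $\phi(v)=1$. A net point $y$ within $\eta r$ of $x+\eta rv$ satisfies $\phi(y)\ge\phi(x)$ and $\|y-x\|\le2\eta r$. By separation, $x$ lies in the convex hull of the net points within $2\eta r$ of it. Sampling from such a convex combination gives an unbiased output with error at most $4\eta\|x\|$.

## 6 Theoretical Evaluation

### Drop-in compression

Here each worker averages $B/n$ independent per-example gradients distributed as $\mu+Z$. We write $\bar g_{B'}$ for an exact gradient with batch size $B'$.

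**Assumption 1.** After applying a common preconditioner, the following hold for a fixed known $\alpha\in(0,\frac14]$.

1. **Well-conditioned noise:** $\mathbb EZ=0$, and every unit vector $\theta$ satisfies $\mathbb E|\langle\theta,Z\rangle|\ge\alpha$ and $\mathbb E\langle\theta,Z\rangle^2\le1$.
2. **Subcritical batch:** $|\mu|^2\le d/B$.

The second condition says that $B$ is at most of the order of the critical batch size of McCandlish et al. (2018). The law of $Z$ is otherwise unknown. It need not be symmetric or have higher moments.

**Theorem 1.** Under Assumption 1, Algorithm 1 achieves either of the following for a suitable $\Delta$, with failure probability at most $e^{-d}$.

(a) For any $\varepsilon\in(0,1]$, both rates are at most $\frac12\log(1+d/B)+\log(1/\varepsilon)+C_\alpha$, and
$$\tilde g-\mu\preceq(1+\varepsilon)(\bar g-\mu).$$

(b) For any integer $N$ with $C_\alpha d\le N\le B/2$, both rates are at most $\frac12\log(B/N)+C_\alpha$, and
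$$\tilde g\preceq\bar g_{B-N}.$$

**Theorem 2.** Let $B\le d$. Consider any protocol, even one whose server sees all $B$ per-example gradients.

(a) Let $\Lambda\ge1$. Suppose that, for every law satisfying Assumption 1, the protocol has an ideal output with failure probability $\delta$ and $\tilde g-\mu\preceq\Lambda Z$. Then on some such law its downlink rate is at least
$$\tfrac{1-\delta}2\log(d/B)-\log\Lambda-C.$$

(b) Suppose instead that $\|\hat g-\bar g\|_{L_2}\le\varepsilon\|\bar g\|_{L_2}$ for every such law and every norm. Then on some such law its downlink rate is at least $(\frac12-C\varepsilon^2)\log(d/B)-C$.

Since $\bar g_{B'}-\mu\preceq Z$ for every $B'$, part (a) applies to both guarantees of Theorem 1. For fixed $\varepsilon$ and $\alpha$, the optimal drop-in rate is therefore
$$\boxed{\tfrac12\log(1+d/B)+O(1).}$$
Below this rate, a protocol cannot even match the exact gradient of a single example.

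### Norm-aware compression

Assumption 1 is not used from here on.

**Theorem 3.** Fix any norm, any $n$, and $\varepsilon,\delta\in(0,\frac12)$. Algorithm 2 uses $O(\log d)$ rounds, and
$$\text{uplink rate}\le\log(1/\varepsilon)+\log\kappa+C,\qquad\text{downlink rate}\le\log(1/\varepsilon)+C.$$
These rates exclude a header per worker and direction, consisting of one binary exponent and $O(\log^3(nd/(\varepsilon\delta)))$ bits.

For arbitrary inputs $A=[g_1,\dots,g_n]$, there is an ideal output with failure probability $\delta$ and $\mathbb E\tilde g=\bar g$. Both $g=\hat g$ and $g=\tilde g$ satisfy
$$\|g-\bar g\|_{L_2}\le\frac\varepsilon6\Big(\frac{\operatorname{Rad}(A)}n+\|\bar g\|\Big).\tag{3}$$
If the inputs are independent and square-integrable with a common mean, then
$$\|g-\bar g\|_{L_2}\le\varepsilon\|\bar g\|_{L_2}.\tag{4}$$

We always have $\kappa\le1+\log d$, and $\kappa=O_c(1)$ when $n\ge d^c$.

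**Theorem 4.** Fix any norm and any $n$. A protocol whose output satisfies (4) for all independent centered inputs has uplink rate at least $\log(1/\varepsilon)-2$ on some such inputs.

Theorems 2(b) and 3 concern the same guarantee. For small fixed $\varepsilon$ and $n\ge d^c$, knowing the norm reduces its cost from order $\log(d/B)$ to a constant.

### Convergence analysis

Under Theorem 1(b), every convex loss $f$ and every matrix $P$ of learning rates satisfy
$$\mathbb Ef(x-P\tilde g)\le\mathbb Ef(x-P\bar g_{B-N}).$$
The ideal output also inherits every oracle hypothesis of the form $\mathbb E\Phi(g)\le c$ with $\Phi$ convex. These include unbiasedness, coordinatewise and layerwise variance bounds, moment bounds in any norm, and almost sure norm bounds. Any convergence theorem that uses its oracle only through such hypotheses, convex or nonconvex, applies to the ideal run with batch size $B-N$.

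Theorem 3 gives the following for adaptive geometries.

**Corollary 1.** Let each norm $\|\cdot\|_t$ be determined by the past, and let $f\ge f^*$. Suppose that the workers' gradients are conditionally independent with mean $\nabla f(x_t)$, and that
$$f(x_t+v)\le f(x_t)+\langle\nabla f(x_t),v\rangle+\tfrac L2\|v\|_{t,*}^2,\qquad\mathbb E\big[\|\bar g_t-\nabla f(x_t)\|_t^2\mid\text{past}\big]\le\sigma_B^2 .$$
Run Algorithm 2 in $\|\cdot\|_t$. Set $x_{t+1}=x_t-\gamma v_t$, where $v_t$ maximizes $\langle\tilde g_t,v\rangle$ over $\|v\|_{t,*}\le1$. Then
$$\frac{1-2\varepsilon}T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|_t\le\frac{f(x_0)-f^*}{\gamma T}+\frac{L\gamma}2+2(1+\varepsilon)\sigma_B .$$

At $\varepsilon=0$ this is the uncompressed bound. No norm-equivalence constant appears, and $\sigma_B$ is the noise of the whole batch. Weighted sums of layerwise $\ell_1$ norms give LAMB with $\beta_1=\beta_2=0$. Nuclear norms give Muon without momentum.

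## 7 Conclusion

A constant-rate compressor can serve every geometry exactly when the batch size is at least of the order of the dimension. With polynomially many workers, every individual geometry has a constant-rate compressor at any batch size.

The results have limits. Theorem 1 requires a preconditioner that is correct up to constants. Theorem 2 concerns per-step guarantees and does not address error compensation across steps. For $n=d^{o(1)}$, a gap of up to $\log\log d$ remains between Theorems 3 and 4. We have not optimized constants, and we do not claim that Algorithm 2 is computationally efficient.

## A Appendix

We repeatedly use three consequences of Jensen's inequality. Conditional expectation decreases a vector in the order $\preceq$. So does multiplying a centered vector by a number in $[0,1]$. The order is preserved under independent sums.

### A.1 Proof to Theorem 1

The main step is that $O(d)$ examples already dominate truncated Gaussian noise. For a random vector $\xi$, write $\xi'=\xi\,\mathbf 1\{|\xi|\le4\sqrt d\}$.

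**Lemma 1.** Let $N\ge C_\alpha d$ and $z_j=(Z_j-Z_j')/2$ for $j\le N$, where all $Z_j,Z_j'$ are independent copies of $Z$. There is an event $\mathcal E$, determined by the $z_j$, with $\Pr(\mathcal E)\ge1-e^{-3d}$ and the following property. For fixed $(z_j)\in\mathcal E$ and every symmetric $\xi\preceq G$,
$$c_\alpha\sqrt N\,\xi'\preceq M:=\sum_j\omega_jz_j .$$

*Proof.* **Step 1: many examples see every direction.** Put $a=\alpha/8$ and $p=\alpha^2/16$. For unit $\theta$ we have $\mathbb E|\langle\theta,z_j\rangle|\ge\alpha/2$ and $\mathbb E\langle\theta,z_j\rangle^2\le\frac12$. The Paley–Zygmund inequality gives $\Pr(|\langle\theta,z_j\rangle|\ge2a)\ge2p$.

Let $\psi(x)=\min\{1,(|x|-a)_+/a\}$. Symmetrization and contraction give
$$\mathbb E\sup_{|\theta|=1}\Big(\mathbb E\psi(\langle\theta,z_1\rangle)-\frac1N\sum_j\psi(\langle\theta,z_j\rangle)\Big)\le\frac2a\sqrt{\frac dN}\le\frac p2 .$$
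Let $\mathcal E$ be the event that this supremum is at most $p$. By bounded differences, $\Pr(\mathcal E^c)\le e^{-Np^2/2}\le e^{-3d}$. On $\mathcal E$, every unit $\theta$ has at least $pN$ indices with $|\langle\theta,z_j\rangle|\ge a$. Fix such $(z_j)$ and put $s^2=a^2pN/2$.

**Step 2: a lower tail bound.** Given a unit $\theta$, split all indices into $d$ groups, each containing at least $pN/(2d)$ of these large indices. Each group contributes to $\langle\theta,M\rangle$ a Rademacher sum of variance at least $s^2/d$. Its fourth moment is at most three times its squared variance. By Paley–Zygmund and symmetry, it is at least $s/(2\sqrt d)$ with probability at least $3/32$. Hence
$$\Pr\big(\langle\theta,M\rangle\ge s\sqrt d/2\big)\ge11^{-d}.\tag{5}$$

**Step 3: a Brownian embedding.** Let $W_j$ be independent Brownian motions stopped on reaching $\pm1$, and set $M_t=\sum_jW_j(t)z_j$. Then $M_\infty$ has the law of $M$. Let $\sigma$ be the first time at which at least $pN/2$ of the motions have stopped.

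Before $\sigma$, the covariance rate $\Gamma_t=\sum_{j\text{ running}}z_jz_j^\top$ has all eigenvalues at least $s^2$. Choose $t_0\le1/256$, depending only on $\alpha$, with $2t_0^{p/2}\le1/11$. Each motion stops by time $t_0$ with probability at most $t_0$, by Doob's inequality. A union bound over subsets gives
$$\Pr(\sigma\le t_0)\le2^Nt_0^{pN/2}\le11^{-d}.\tag{6}$$

**Step 4: comparison.** Let $\Phi$ be convex. Both vectors in the lemma are centered, so we may subtract a supporting affine function and assume $\Phi\ge0=\Phi(0)$. Set
$$h=s\sqrt{t_0},\quad r=4h\sqrt d,\quad K=\max_{|x|\le2r}\Phi(x),\quad\Psi(x)=\inf_y\Big(\Phi(y)+\frac Kr|x-y|\Big).$$
The function $\Psi$ is convex and $(K/r)$-Lipschitz, with $0\le\Psi\le\Phi$. It equals $\Phi$ on $\{|x|\le r\}$, because subgradients of $\Phi$ there have length at most $K/r$. Therefore
$$\mathbb E\Phi(h\xi')\le\mathbb E\Psi(h\xi)\le\mathbb E\Psi(hG).$$

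The function $u(t,x)=\mathbb E\Psi(x+s\sqrt{t_0-t}\,G)$ is convex in $x$. By Itô's formula, before $\sigma\wedge t_0$ the process $u(t,M_t)$ has drift $\frac12\operatorname{tr}((\Gamma_t-s^2I)\nabla^2u)\ge0$. Also $u(t,x)\le\Psi(x)+K/4$ and $u(t_0,x)=\Psi(x)$. Optional stopping gives
$$\mathbb E\Psi(hG)\le\mathbb E\Psi(M_{\sigma\wedge t_0})+\tfrac K4\Pr(\sigma<t_0)\le\mathbb E\Phi(M)+\tfrac K4\,11^{-d},$$
where the last step uses (6).

A supporting hyperplane at a point attaining $K$ shows that $\Phi\ge K$ on some half-space $\{\langle\theta,x\rangle\ge2r\}$ with $|\theta|=1$. Since $2r\le s\sqrt d/2$, inequality (5) gives $\mathbb E\Phi(M)\ge11^{-d}K$. Thus $\mathbb E\Phi(h\xi')\le\frac54\mathbb E\Phi(M)$. Finally $\Phi(x/2)\le\Phi(x)/2$, so $h\xi'/2\preceq M$. ∎

**Proof to Theorem 1.** The error of Algorithm 1 is $\hat g-\bar g=\sqrt2\Delta\,\xi$, where $\xi$ is symmetric and independent of the data. A uniform variable on $[-\frac12,\frac12]$ is dominated by half a random sign, and hence by a standard Gaussian. So $\xi\preceq G$. Testing with $e^{|x|^2/4}$ gives $\Pr(\xi\ne\xi')\le2^{d/2}e^{-4d}\le e^{-3d}$.

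We have $\mathbb E|g_i|^2\le2dn/B$ and $\mathbb E|\bar g|^2\le2d/B$. Each transmitted integer vector $q$ therefore satisfies $\mathbb E\|q\|_1\le Dd$, where $D=2+2/(\Delta\sqrt B)$. A Shannon code for the distribution proportional to $e^{-\|q\|_1/D}$ has rate at most $\log D+C$.

(a) Apply Lemma 1 to auxiliary samples with $N=\lceil C_\alpha(B+d)\rceil$. Put $W=\sum_j(Z_j+Z'_j)/2$. Then $W+M$ is distributed as a sum of $N$ copies of $Z$, and
$$W+\mathbf 1_{\mathcal E}\,c_\alpha\sqrt N\xi'\preceq W+M.$$
Take the conditional expectation of the left side given $\xi$, and divide by $N$:
$$\frac{c_\alpha}{2\sqrt N}\,\xi'\preceq\bar g_N-\mu\preceq\bar g-\mu .$$
Choose $\sqrt2\Delta=\varepsilon c_\alpha/(2\sqrt N)$, which gives the stated rate. Put $X=\bar g-\mu$, $Y=\sqrt2\Delta\xi'$ and $\tilde g=\bar g+Y$. Then $Y/\varepsilon\preceq X$, and the claim follows from
$$\Phi(X+Y)\le\frac{\Phi((1+\varepsilon)X)+\varepsilon\,\Phi((1+\varepsilon)Y/\varepsilon)}{1+\varepsilon}.$$

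(b) Pair the first $2N$ examples of the actual batch, and delete a random member of each pair. The remaining noise sum is $B(\bar g-\mu)-W+M$, and it has the law of $(B-N)(\bar g_{B-N}-\mu)$. By Lemma 1 it dominates
$$B(\bar g-\mu)-W+\mathbf 1_{\mathcal E}\,c_\alpha\sqrt N\xi'.$$
Condition on $\xi$ and on the unordered batch, and let $\pi$ be the conditional probability of $\mathcal E$. The conditional mean of $W$ is $N(\bar g-\mu)$, so
$$\bar g+\frac{\pi c_\alpha\sqrt N}{B-N}\,\xi'\preceq\bar g_{B-N}.$$
Choose $\sqrt2\Delta=c_\alpha\sqrt N/(2B)$ and $\tilde g=\bar g+\sqrt2\Delta\,\xi'\mathbf 1\{\pi\ge\frac12\}$. Given the batch, this only shrinks the coefficient of $\xi'$, so $\tilde g\preceq\bar g_{B-N}$. The failure probability is at most $3e^{-3d}\le e^{-d}$, and the rate is as stated. ∎

### A.2 Proof to Theorem 2

For a Gaussian vector $X$ with covariance $v^2I$ and any fixed $y$, comparing volume and density gives
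$$\Pr(|X-y|\le t)\le\big(\sqrt e\,t/(v\sqrt d)\big)^d.\tag{7}$$

**The instance.** Let $N=C_0d$ for a large absolute integer $C_0$. Take $t=3\Lambda$ in case (a) and $t=2$ in case (b), and put $\lambda=10t\cdot8^{C_0}$. We may assume $B\le d/(9\lambda^2)$, since otherwise the claims are trivial.

Draw independent $a_1,\dots,a_N\sim\mathcal N(0,I/4)$ and $\zeta\sim\mathcal N(0,\lambda^2I/d)$. Let $F=[a_1,\dots,a_N]$, and let $\bar a$ be its mean column. A per-example gradient is uniform on the points $x_j=\zeta+a_j$, so $\mu=\zeta+\bar a$.

Let $\mathcal H$ be the event that
$$\|F\|_{\rm op}\le\sqrt N,\qquad|\bar a|\le\tfrac1{20},\qquad|\zeta|\le2\lambda,\qquad\inf_{|\theta|=1}\frac1N\sum_j|\langle\theta,a_j\rangle|\ge\tfrac3{10}.$$
We have $\mathbb E\|F\|_{\rm op}\le(\sqrt N+\sqrt d)/2$. By contraction, the infimum has mean at least $(2\pi)^{-1/2}-\sqrt{d/N}$. Gaussian concentration therefore gives $\Pr(\mathcal H)\ge1-Ce^{-cd}$. On $\mathcal H$, Assumption 1 holds.

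Define the norm $\|x\|_\circ=\min\{\|w\|_1:Fw=x\}$. Its dual is $\max_j|\langle\cdot,a_j\rangle|$, so $\|x\|_\circ\le4|x|$ on $\mathcal H$.

In case (a), $\|Z\|_\circ\le2$. Testing with $(\|x\|_\circ-2\Lambda)_+$ shows that $\|\tilde g-\mu\|_\circ\le2\Lambda$ almost surely, and we also have $\|\mu-\zeta\|_\circ\le1$. In case (b), $\|\bar g-\zeta\|_\circ\le1$ and $\|\bar g\|_\circ\le8\lambda+1$, so $\Pr(\|\hat g-\bar g\|_\circ>1)\le C\varepsilon^2$.

Thus on every instance in $\mathcal H$, we have $\|\hat g-\zeta\|_\circ\le t$ except with probability $\delta'$. Here $\delta'=\delta$ in case (a) and $\delta'=C\varepsilon^2$ in case (b).

**Discretization.** The set $\mathcal V=\{v\in(t/N)\mathbb Z^N:\|v\|_1\le t\}$ has at most $2^N\binom{2N}N\le8^N$ points. Rounding $w$ toward zero moves it by at most $t/\sqrt N$ in Euclidean norm. So on $\mathcal H$, the bound $\|\hat g-\zeta\|_\circ\le t$ implies
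$$|\hat g-\zeta-Fv|\le t\quad\text{for some }v\in\mathcal V.\tag{8}$$

Now fix the sampled indices and all protocol randomness, without conditioning on $\mathcal H$. Let $S$ be the set of sampled indices, so $|S|\le B$. The output is a function of $(x_j)_{j\in S}$. Put $s(v)=\sum_{j\in S}v_j$.

**The output must put weight on the sampled examples.** Suppose $s(v)\le\frac12$. We have
$$\zeta+Fv=(1-s(v))\zeta+\sum_{j\in S}v_jx_j+\sum_{j\notin S}v_ja_j .$$
Given $(x_j)_{j\in S}$ and $(a_j)_{j\notin S}$, the vector $\zeta$ is Gaussian with covariance $(d/\lambda^2+4|S|)^{-1}I$, and this scalar is at least $\lambda^2/(2d)$. By (7), such a $v$ satisfies (8) with probability at most $(5t/\lambda)^d$. Summing over $\mathcal V$ gives at most $2^{-d}$.

**Such an output needs a long message.** Suppose $s(v)>\frac12$, so that $|v|\ge1/(2\sqrt B)$. For fixed $y$, inequality (7) gives
$$\Pr(|y-\zeta-Fv|\le t)\le\big(7t\sqrt{B/d}\big)^d.$$
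Summing over $\mathcal V$ gives at most $(\lambda\sqrt{B/d})^d$. Let $\ell=d(\frac12\log(d/B)-\log\lambda-1)$, which is positive. Messages shorter than $\ell$ produce fewer than $2^{\ell+1}$ outputs. The probability that any of them satisfies (8) with such a $v$ is at most $2^{1-d}$.

With probability at least $1-\delta'-Ce^{-cd}$, therefore, $\mathcal H$ holds and the broadcast has length at least $\ell$. Some instance in $\mathcal H$ has expected length at least $(1-\delta'-Ce^{-cd})\ell$. Since $e^{-cd}\log d$ is bounded, both claims follow. ∎

### A.3 Proof to Theorem 3

**Lemma 2.** Every norm admits linear coordinates in which $\mathbb E\|G\|^2=1$ and $\|x\|\le|x|\le d\|x\|$. In these coordinates, for every $n$ and a standard Gaussian $d\times n$ matrix $Y$,
$$w:=\mathbb E\sup_{\operatorname{Rad}(H)\le1}\langle Y,H\rangle\le C\kappa d\sqrt n .$$

*Proof.* **Step 1: the coordinates.** Maximize $|\det T|$ subject to $\mathbb E\|TG\|^2\le1$, and change coordinates so that $T=I$. Let $\varphi=d\,\nabla(\frac12\|\cdot\|^2)$, which exists almost everywhere and satisfies $\|\varphi(x)\|_*=d\|x\|$. Differentiating $\ln|\det T|-\frac d2\ln\mathbb E\|TG\|^2$ at its maximizer $I$ gives
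$$\mathbb E[\varphi(G)G^\top]=I,\qquad\mathbb E\|\varphi(G)\|_*^2=d^2.$$

Conditioning $G$ on $\langle G,x\rangle$ gives $\|x\|\le|x|$. By duality, $\mathbb E|\varphi(G)|^2\le d^2$. Moreover,
$$|x|^2=\mathbb E\langle\varphi(G),x\rangle\langle G,x\rangle\le d\|x\||x|.$$
Hence $|x|\le d\|x\|$, and the Frobenius norm satisfies
$$\|H\|_{\rm F}\le d\operatorname{Rad}(H).\tag{9}$$

**Step 2: removing low degrees.** Expand $\varphi=\sum_j\varphi_j$ by Hermite degree. Step 1 says $\varphi_1(x)=x$. For $t\in[-1,1]$, the operator $P_t\varphi(x)=\mathbb E\varphi(tx+\sqrt{1-t^2}G)$ multiplies $\varphi_j$ by $t^j$. It does not increase $\mathbb E\|\varphi(G)\|_*^2$.

Fix an integer $J\ge1$. Bernstein's inequality states that $|q'(0)|\le J\max_{[-1,1]}|q|$ for polynomials $q$ of degree at most $J$. By Hahn–Banach, there is a signed measure $\nu$ on $[-1,1]$, of total variation at most $J$, with $\int t^jd\nu=\mathbf 1\{j=1\}$ for $0\le j\le J$. Define
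$$\chi=2\int P_{t/2}\varphi\,d\nu(t).$$
Then $\mathbb E\|\chi(G)\|_*^2\le(2Jd)^2$. Also $\chi(x)=x+\eta(x)$, where $\eta=\sum_{j>J}c_j\varphi_j$ and $|c_j|\le J2^{-J}$.

**Step 3: averaging removes high degrees.** For each fixed $\omega$, the vector $G_\omega=Y\omega/\sqrt n$ is standard Gaussian. We have
$$Y/\sqrt n=\mathbb E_\omega[G_\omega\omega^\top]=\mathbb E_\omega[\chi(G_\omega)\omega^\top]-E,\qquad E:=\mathbb E_\omega[\eta(G_\omega)\omega^\top].$$
Pairing with $H$, and using Cauchy–Schwarz and (9), gives
$$w\le\sqrt n\,\big(2Jd+d\,\mathbb E\|E\|_{\rm F}\big).$$
For an independent copy $\omega'$, the vectors $G_\omega$ and $G_{\omega'}$ have correlation $\rho=\langle\omega,\omega'\rangle/n$. Hermite orthogonality yields
$$\mathbb E\|E\|_{\rm F}^2=n\sum_{j>J}c_j^2\,\mathbb E[\rho^{j+1}]\,\mathbb E|\varphi_j(G)|^2\le J^2d^2\cdot4^{-J}n\,\mathbb E|\rho|^{J+2}.$$
Thus $w\le3Jd\sqrt n$ whenever
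$$4^{-J}n\,\mathbb E|\rho|^{J+2}\le d^{-2}.\tag{10}$$

**Step 4: choosing $J$.** Since $|\rho|\le1$ and $n\mathbb E\rho^2=1$, the choice $J=\lceil\log d\rceil$ always satisfies (10).

Put $\beta=n/\log d$. Suppose that $\beta>16$ and that $J=\lceil8\log d/\log\beta\rceil$ is smaller than $\lceil\log d\rceil$. Then $(J+2)/n\le4/\beta\le\beta^{-1/2}$. Khintchine's inequality, $\mathbb E|\rho|^q\le(q/n)^{q/2}$, gives
$$n\,\mathbb E|\rho|^{J+2}\le(J+2)\beta^{-J/4}\le4^Jd^{-2}.$$
So in every case (10) holds for some $J\le16\kappa$. ∎

**Lemma 3.** For independent standard Gaussian $m\times d$ matrices $U_i$, define
$$\Xi=\sup_{\operatorname{Rad}(H)\le1}\sum_i\Big(m\sqrt{2/\pi}\,|h_i|-\|U_ih_i\|_1\Big).$$
Then $(\mathbb E\Xi^2)^{1/2}\le C\kappa d\sqrt{mn}$.

*Proof.* Each summand is centered. Symmetrization and contraction over the $mn$ independent rows give $0\le\mathbb E\Xi\le2\sqrt m\,w$. By (9), $\Xi$ is $d\sqrt m$-Lipschitz in the Gaussian entries, so its variance is at most $md^2$. Apply Lemma 2. ∎

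**Proof to Theorem 3.** We first analyze the *ideal run*. In it, every lattice vector is delivered correctly, and any $e_i$ violating (2) is replaced by a valid power of two. Put $u=\kappa\operatorname{Rad}(A)/\sqrt n$. By (9), $\tau\le u$.

**The residuals shrink.** Initially $\bar e\le8(\|A\|_{\rm F}/\sqrt n+\tau)\le16du$.

In stage $l$, the true input $A$ is feasible for the server's program. So the difference $H$ between the new estimate and $A$ satisfies $\operatorname{Rad}(H)\le2\operatorname{Rad}(A)$ and $\|U_ih_i\|_1\le me_i/64$. Consequently
$$m\sqrt{2/\pi}\sum_i|h_i|\le2\operatorname{Rad}(A)\,\Xi+\frac m{64}\sum_ie_i .$$
By (2), the refreshed bounds obey
$$\bar e_{\rm new}\le\frac{\bar e}4+8\tau+\frac{C\operatorname{Rad}(A)\,\Xi}{mn}.$$

Let $b_l$ be the root mean square of $\bar e$ before stage $l$. Lemma 3 gives $b_{l+1}\le b_l/4+Cud\,2^{-l/2}$. By induction, $b_l\le C'ud\,2^{-l/2}$. After the last stage,
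$$(\mathbb E\bar e^2)^{1/2}\le Cu\sqrt d.\tag{11}$$

**Accuracy.** Given $\Delta$, the rounding errors in line 6 are independent, centered and bounded by $\Delta$. Each is dominated by $\Delta$ times a random sign, and hence by $\mathcal N(0,4\Delta^2)$. Thus, conditionally, $\bar q-\bar g\preceq2\Delta G/\sqrt n$. Using $\mathbb E\|G\|^2=1$ and (11),
$$\|\bar q-\bar g\|_{L_2}\le Cc\,\varepsilon\operatorname{Rad}(A)/n,$$
where $c$ is the constant in line 5. The broadcast is unbiased and adds error at most $\varepsilon\|\bar q\|/12$. For small $c$, the ideal output is unbiased and satisfies (3) with $\varepsilon/12$ in place of $\varepsilon/6$.

**Failures.** The real run leaves the ideal run only if a residual estimate fails or $|U_i(g_i-p_i)|>2e_i\sqrt m$. There are $O(n\log d)$ such events, each of conditional probability at most $Ce^{-ck}$. Their total probability is at most $\delta$.

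In the ideal run, $|p_i|\le d\operatorname{Rad}(A)\le dn\max_j|g_j|$. Hence all $e_i$ and the output have size at most $(nd)^C\tau$. In the real run, the server outputs 0 if this bound is exceeded or a step cannot be executed. A failure therefore causes error at most $(nd)^{C'}\operatorname{Rad}(A)$. Replacing $\delta$ by $\min\{\delta,\varepsilon^2(nd)^{-C''}\}$ gives (3) for the real output, and changes only the header.

**Communication.** By (1), stage $l$ costs $C(2^l+k)$ bits per worker. These costs sum to $Cd+Ck\log d$. By (1) and concavity of the logarithm, line 6 has rate at most
$$\frac1n\sum_i\log\Big(2+\frac{e_i}{\Delta\sqrt d}\Big)+C\le\log(\kappa/\varepsilon)+C .$$
The broadcast has rate at most $\log(1/\varepsilon)+C$. The residual estimates, and all scalars expressed relative to $\tau$, fit in the stated header.

**Independent inputs.** Suppose the inputs are independent with common mean $\mu$. Symmetrization and $\|\mu\|\le\|\bar g\|_{L_2}$ give
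$$(\mathbb E\operatorname{Rad}(A)^2)^{1/2}\le2n\|\bar g-\mu\|_{L_2}+\sqrt n\|\mu\|\le5n\|\bar g\|_{L_2}.$$
So (3) implies (4). ∎

### A.4 Proof to Theorem 4

Let $h$ denote differential entropy. Let $h^*$ be the supremum of $\sum_ih(X_i)$ over independent centered vectors with $\mathbb E\|\sum_iX_i\|^2\le1$. It is finite, because this constraint implies $\mathbb E\|X_i\|^2\le1$ for each $i$. Choose admissible inputs $g_i$ with $\sum_ih(g_i)\ge h^*-nd$, and put $S=\sum_ig_i$.

Let $\Pi$ consist of the transcript, the shared randomness and the server's randomness. The likelihood of a transcript factors over the workers, so the inputs remain independent given $\Pi$. Put
$$s_\Pi^2=\mathbb E\big[\|S-\mathbb E[S\mid\Pi]\|^2\mid\Pi\big].$$
Since $\hat g$ is a function of $\Pi$, inequality (4) gives $\mathbb Es_\Pi^2\le4\varepsilon^2$.

Centering the conditional inputs and dividing them by $s_\Pi$ makes them admissible. Therefore
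$$h(g_1,\dots,g_n\mid\Pi)\le h^*+nd\,\mathbb E\log s_\Pi\le h^*+nd\log(2\varepsilon).$$
The mutual information between the inputs and $\Pi$ is thus at least $nd(\log(1/\varepsilon)-2)$. Given the shared and server randomness, the workers' messages determine the transcript. So this information is at most their expected total length. ∎

### A.5 Proof to Corollary 1

Write $\mu_t=\nabla f(x_t)$. The choice of $v_t$ gives
$$\langle\mu_t,v_t\rangle\ge\|\mu_t\|_t-2\|\tilde g_t-\mu_t\|_t.$$
By (4), conditionally on the past,
$$\mathbb E\|\tilde g_t-\mu_t\|_t\le(1+\varepsilon)\sigma_B+\varepsilon\|\mu_t\|_t .$$
Smoothness now yields
$$\mathbb Ef(x_{t+1})\le\mathbb Ef(x_t)-\gamma(1-2\varepsilon)\,\mathbb E\|\mu_t\|_t+2\gamma(1+\varepsilon)\sigma_B+\tfrac{L\gamma^2}2 .$$
Sum over $t<T$ and divide by $\gamma T$. ∎
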